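# Variance stopping of reversible Markov chains: existence, uniqueness & stability of the equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christensen and Lindensjö proved that a stopping problem involving a concave function of an expected reward has a mixed equilibrium when the Markov chain is finite and absorbing. We strengthen this result for problems of variance type driven by a reversible chain. An equilibrium then exists on every standard Borel state space, and it is unique. No transition density, continuity or discounting is required. Approximate equilibria converge to the equilibrium, and a continuous adjustment path leads to it from the myopic response to any strategy. Without reversibility, the variance problem can have three equilibria on six states and no equilibrium on a Borel state space.

*Mathematics Subject Classification:* Primary 60G40; Secondary 91A25.

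## 1. Introduction

Let $X$ be a Markov chain on a state space $E$, and suppose that a decision maker at $x$ values a stopping time $\tau$ by
$$J_\tau(x)=\mathbb E_x(f(X_\tau))+g\big(\mathbb E_x(h(X_\tau))\big).\tag{1}$$
When $g$ is non-linear, decision makers at different states disagree about the best rule. Following Strotz [15], one therefore looks for an equilibrium of the game between them.

The main existence result of Christensen and Lindensjö [5, Theorem 4.3 and Corollary 4.4] gives a mixed equilibrium when $E$ is finite, $X$ is absorbing and $g$ is concave. They apply it to the variance problem $J_\tau(x)=\operatorname{Var}_x(X_\tau)$. The proof uses Kakutani's theorem and gives no information on the number of equilibria. They also show that myopic adjustment can fail to find an equilibrium, even for the variance of a simple random walk.

We consider the criteria
$$J_\tau(x)=\mathbb E_x(R(X_\tau))+\gamma\operatorname{Var}_x(h(X_\tau)),\qquad\gamma>0,\quad R\text{ subharmonic}.\tag{2}$$
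Our main result, Theorem 2.8, states that if $X$ is reversible before absorption, then there is exactly one equilibrium, on any standard Borel state space. For this class it improves both the conclusion of [5] and the range of state spaces. It does not cover every concave problem, and we show that it cannot.

The paper is organized as follows. Section 1.1 reviews earlier work. Section 2 contains the definitions and the main theorem. Uniqueness is proved in Section 3, and Section 4 deduces existence from it. Section 5 treats stability. Section 6 gives applications and counterexamples, and Section 7 discusses the scope of the results. Two lemmas are proved in the appendix.

### 1.1. Related literature

Equilibria for (1) are studied in [6] for one-dimensional diffusions, including the variance problem for geometric Brownian motion. Risk-averse mean-variance stopping corresponds to a convex $g$. It is studied in [3, 5, 7], and there an equilibrium need not exist. For variance stopping with precommitment, see [14].

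Existence theorems for time-inconsistent Markov decision problems are available for finite state spaces [2], for countable state spaces [4], for Borel state spaces with a finite horizon [1], and for quasi-hyperbolic discounting with transition densities [12]. Densities also underlie the general existence theorem for stochastic games in [11]. Levy [13] constructed a game with deterministic transitions and no stationary equilibrium. Uniqueness is obtained in [4] for an entropy-regularized problem under sufficiently strong discounting. We know of no earlier uniqueness theorem for (1) that covers all finite birth–death chains, even for the variance problem.

## 2. Problem formulation

Let $E$ be a standard Borel space, let $P$ be the transition kernel of $X$, and let $f,h:E\to\mathbb R$ be bounded and Borel. Except in Section 6.2, we make the following assumptions.

**Assumption 2.1 (Absorption).** $E$ is the disjoint union of Borel sets $S$ and $A$. The states of $A$ are absorbing, and $X$ reaches $A$ almost surely from every state.

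We write $Q$ for the restriction of $P$ to $S$. Thus $Q^n1\downarrow0$ pointwise.

**Assumption 2.2 (Reversibility).** There is a probability measure $\pi$ on $S$ such that $\Lambda(dx,dx'):=\pi(dx)Q(x,dx')$ is symmetric.

**Assumption 2.3 (Variance type).** We have $g(y)=g_0+g_1y-\gamma y^2$ with $\gamma>0$. The value of immediate stopping, $R:=f+g\circ h$, satisfies $PR\ge R$.

Under Assumption 2.3, the criteria (1) and (2) agree.

**Definition 2.4 (Stopping strategies).** A stopping strategy is a Borel function $p:E\to[0,1]$. Its stopping time is $\tau_p=\min\{n\ge0:Y_n\le p(X_n)\}$, where the $Y_n$ are independent uniform variables on $[0,1]$, independent of $X$. On $\{\tau_p=\infty\}$, we let $X_{\tau_p}$ be the state in which $X$ is absorbed.

Set $\psi_p(x)=\mathbb E_x(h(X_{\tau_p}))$ and $\phi_p(x)=\mathbb E_x(f(X_{\tau_p}))$, and write
$$r=(h,f),\qquad u_p=(\psi_p,\phi_p),\qquad U(\psi,\phi)=\phi+g(\psi).$$
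Then $J_p:=J_{\tau_p}=U(u_p)$ and $u_p=pr+(1-p)Pu_p$. Stopping at $x$ with probability $q$, and following $p$ afterwards, has the value
$$K(x,q,p)=U\big(qr(x)+(1-q)Pu_p(x)\big).$$

**Definition 2.5 (Equilibrium).** A strategy $\hat p$ is an equilibrium if
$$J_{\hat p}(x)=\max_{q\in[0,1]}K(x,q,\hat p)\quad\text{for $\pi$-a.e. }x\in S.\tag{3}$$

**Remark 2.6 (Interpretation).** The equality in (3) is automatic on $A$. Hence, if $E$ is finite and $\pi$ charges every state of $S$, this is the definition in [5]. In general, symmetry gives $\pi Q\le\pi$. So the states from which a given null set can be reached form a null set. After removing them, (3) holds at every state.

For $r,c\in\mathbb R^2$, let $B(r,c)$ be the maximizer of $U$ on the segment $[r,c]$. It is unique, since $U$ is strictly concave or strictly monotone on every non-degenerate segment. By the maximum theorem, $B$ is continuous. A *solution* is a bounded Borel function $u:E\to\mathbb R^2$ with
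$$u=r\ \text{ on }A,\qquad u=B(r,Pu)\ \text{ $\pi$-a.e. on }S.\tag{4}$$

**Proposition 2.7.** *A strategy $p$ is an equilibrium if and only if $u_p$ is a solution. Every solution agrees a.e. with $u_p$ for some equilibrium $p$.*

*Proof.* The first claim restates (3). Given a solution $u$, choose a Borel $p$ with $B(r,Pu)=pr+(1-p)Pu$. Then $u-u_p=(1-p)Q(u-u_p)$ a.e. on $S$. Iterating gives $|u-u_p|\le CQ^n1\to0$ a.e. ∎

Assumption 2.2 enters this proof only through $\pi Q\ll\pi$.

**Theorem 2.8.** *Under Assumptions 2.1–2.3, an equilibrium $\hat p$ exists. Every equilibrium $p$ satisfies*
$$\psi_p=\psi_{\hat p},\qquad\phi_p=\phi_{\hat p},\qquad J_p=J_{\hat p}\qquad\pi\text{-a.e.},$$
*and $p=\hat p$ a.e. on $\{Pu_{\hat p}\ne r\}$.*

On $\{Pu_{\hat p}=r\}$, stopping and continuing give the same pair of expected rewards, so the choice is irrelevant there.

## 3. Uniqueness

We first change coordinates so that the objective becomes a variance. Let
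$$\Omega=\{v=(m,\mu)\in\mathbb R^2:\mu\ge m^2\},\qquad\sigma(v)=\sqrt{\mu-m^2}.$$
For $x\in E$, define the affine bijection
$$T_x(\psi,\phi)=\big(\sqrt\gamma\,\psi,\ \phi+g_0+g_1\psi-R(x)\big).$$
In these coordinates $U=R(x)+\mu-m^2$, and $r(x)$ becomes $(y,y^2)$ with $y=\sqrt\gamma\,h(x)$.

For a strategy $p$, put $v_p(x)=T_xu_p(x)$ and $\tilde v_p(x)=T_xPu_p(x)$. Then
$$\tilde v_p=Pv_p+(0,PR-R).\tag{5}$$
By (2) and optional sampling, $J_p\ge R$. Hence $v_p$ takes values in $\Omega$, and by (5) so does $\tilde v_p$.

Let $B_y(\tilde v)$ denote the maximizer of $\sigma$ on the segment from $(y,y^2)$ to $\tilde v$. The equilibrium condition now reads $v_p=B_{\sqrt\gamma h}(\tilde v_p)$ a.e.

**Lemma 3.1.** *Let $y\in\mathbb R$, $\tilde v=(\tilde m,\tilde\mu)\in\Omega$ and $v=(m,\mu)=B_y(\tilde v)$. Put*
$$d=\tilde m-y,\qquad M=\tilde\mu-2y\tilde m+y^2,\qquad t=\min\{1,M/(2d^2)\},$$
*with $t=1$ if $d=0$. Then $t\in[\frac12,1]$ and $v=(1-t)(y,y^2)+t\tilde v$. Moreover, with $\sigma=\sigma(v)$ and $\kappa=\tilde m-m$:*

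1. *$|m-y|\le\sigma$, and if $\kappa\ne0$ then $m-y=\sigma\operatorname{sgn}\kappa$;*
2. *$\tilde v=v+\kappa(1,2m)$ and $\sigma(\tilde v)^2=\sigma^2-\kappa^2$; in particular, $|\kappa|\le\sigma$.*

*Proof.* With continuation probability $t'$, the first coordinate is $y+t'd$ and the value of $\sigma^2$ is $t'M-t'^2d^2$. This is maximal at $t'=t$, and $M\ge d^2$ gives $t\ge\frac12$.

Next, $\sigma^2-(m-y)^2=t(M-2td^2)$ is non-negative and vanishes if $t<1$. Since $\kappa=(1-t)d$, the first claim follows. The second is trivial if $t=1$. If $t<1$, then $\mu=m^2+(m-y)^2$, so $v-(y,y^2)=(m-y)(1,2m)$. The segment therefore has direction $(1,2m)$, which gives the second claim. ∎

We compare two equilibria through a function of two pairs of points. For $z=(v_1,v_2)\in\Omega^2$, with $v_i=(m_i,\mu_i)$ and $\sigma_i=\sigma(v_i)$, let
$$\bar m(z)=\tfrac12(m_1+m_2),\quad s(z)=\tfrac12(\sigma_1+\sigma_2),\quad e(z)=m_1-m_2,\quad\eta(z)=\mu_1-\mu_2.$$
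For $s\ge0$ and $\xi,e\in\mathbb R$, let
$$N_s(\xi,e)=\max_{|\alpha|\le s}\big\{\alpha\xi+(s^2-\alpha^2)|e|\big\}=s|\xi|+\frac{(2s|e|-|\xi|)_+^2}{4|e|},\tag{6}$$
where the last term is $0$ if $e=0$. By the first expression, $N_s(\xi,e)$ is $s$-Lipschitz in $\xi$ and non-decreasing in $s$ and in $|e|$. Define
$$H(z,z')=N_{s(z)}\big(\eta(z')-2\bar m(z)e(z'),\ e(z')\big).$$
By Lemma A.1, $H$ is concave in $z$ and convex in $z'$, and $s^2$ is concave.

**Lemma 3.2.** *Let $y\in\mathbb R$, $\tilde z=(\tilde v_1,\tilde v_2)\in\Omega^2$ and $z=(B_y(\tilde v_1),B_y(\tilde v_2))$. Then $s(\tilde z)\le s(z)$, $|e(z)|\le2s(z)$ and*
$$H(\tilde z,z)+s(z)e(z)^2\le H(z,\tilde z)+s(z)e(\tilde z)^2.\tag{7}$$

*Proof.* The first two claims follow from Lemma 3.1. Write $s=s(z)$ and $e=e(z)$, take $\kappa_1,\kappa_2$ from that lemma, and put
$$\xi=\sigma_1^2-\sigma_2^2=2s(\sigma_1-\sigma_2),\qquad\Sigma=\kappa_1+\kappa_2,\qquad D=\kappa_1-\kappa_2.$$
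Lemma 3.1(2) gives
$$e(\tilde z)=e+D,\qquad\eta(z)-2\bar m(\tilde z)e=\xi-e\Sigma,\qquad\eta(\tilde z)-2\bar m(z)e(\tilde z)=\xi+e\Sigma.$$
Since $s(\tilde z)\le s$, it suffices to prove
$$N_s(\xi-e\Sigma,e)\le N_s(\xi+e\Sigma,e+D)+2seD+sD^2.\tag{8}$$
Exchanging the two indices leaves (8) unchanged, so we may assume $e\ge0$.

*Case 1: $\kappa_1\ge0\ge\kappa_2$.* Then $D\ge|\Sigma|$. The Lipschitz and monotonicity properties of $N_s$ give
$$N_s(\xi-e\Sigma,e)\le N_s(\xi+e\Sigma,e+D)+2se|\Sigma|,$$
which implies (8).

*Case 2: $\kappa_1<0$.* Then $y=m_1+\sigma_1\le m_2+\sigma_2$. Hence $\sigma_2-\sigma_1\ge e$ and $\xi\le-2se$. Also $y>m_1\ge m_2$, so $\kappa_2\le0$. With $a=-\kappa_1$ and $b=-\kappa_2$ we obtain
$$a,b\ge0,\quad a+b\le2s,\quad D=b-a,\quad|\xi|\ge2se,\quad|\xi\pm e\Sigma|=|\xi|\pm e(a+b).\tag{9}$$
By (6), the left side of (8) is at most
$$s|\xi|-se(a+b)+\tfrac14e(a+b)^2,$$
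and the right side is at least
$$s|\xi|+se(a+b)+2se(b-a)+s(b-a)^2.$$
The second expression minus the first equals
$$eb(4s-a)+\big(s-\tfrac e4\big)(b-a)^2.$$
This is non-negative, because $a\le2s$ and $e\le2s$.

*Case 3: $\kappa_2>0$.* Now $y=m_2-\sigma_2\ge m_1-\sigma_1$, so $\xi\ge2se$. Also $y<m_2\le m_1$, so $\kappa_1\ge0$. Thus (9) holds with $a=\kappa_2$ and $b=\kappa_1$, and the same computation applies. ∎

**Theorem 3.3.** *If $p_1$ and $p_2$ are equilibria, then $u_{p_1}=u_{p_2}$ $\pi$-a.e.*

*Proof.* Let $z=(v_{p_1},v_{p_2})$ and $\tilde z=(\tilde v_{p_1},\tilde v_{p_2})$, regarded as functions on $E$. Write $s(x)=s(z(x))$ and $e(x)=e(z(x))$. If $x'\in A$, then $s$, $e$ and $\eta$ vanish at $z(x')$. Hence $H(z(x'),\cdot)=H(\cdot,z(x'))=0$.

By (5), $\tilde z$ arises from $Pz$ by adding the same non-negative number to $\mu_1$ and $\mu_2$. This leaves $\bar m$, $e$ and $\eta$ unchanged and does not decrease $s$. Jensen's inequality therefore gives, for $x\in S$,
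$$H(\tilde z(x),z(x))\ge\int H(z(x'),z(x))\,Q(x,dx'),$$
$$H(z(x),\tilde z(x))\le\int H(z(x),z(x'))\,Q(x,dx').$$
By reversibility, the two right sides have the same $\pi$-integral. Thus
$$\int H(\tilde z,z)\,d\pi\ge\int H(z,\tilde z)\,d\pi.\tag{10}$$
Concavity of $s^2$, Lemma 3.2 and the Cauchy–Schwarz inequality give, a.e.,
$$Q(s^2)\le s(\tilde z)^2\le s^2,\qquad Qs\le\sqrt{Q1}\;s.\tag{11}$$
We integrate (7), noting that $e(\tilde z)=Qe$. Using in turn (10), Cauchy–Schwarz, reversibility and (11), we find
$$\int se^2\,d\pi\le\int s(Qe)^2\,d\pi\le\int s\,Q(e^2)\,d\pi=\int e^2\,Qs\,d\pi\le\int\sqrt{Q1}\,se^2\,d\pi.\tag{12}$$
As $Q1\le1$, equality holds throughout. Since $|e|\le2s$, it follows that $Q1=1$ a.e. on $\{e\ne0\}$.

Equality also gives $Q(e^2)=(Qe)^2$ a.e. on $\{s>0\}$. The same holds a.e. on $\{s=0\}$, where $Q(e^2)\le4Q(s^2)=0$. Consequently
$$\int\big(e(x')-Qe(x)\big)^2Q(x,dx')\le Q(e^2)(x)-(Qe(x))^2=0\quad\text{a.e.}$$
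So $e(x')=Qe(x)$ for $\Lambda$-a.e. $(x,x')$, and by symmetry also $e(x)=Qe(x')$. Integrating over $x'$ gives $Q^2e=e\,Q1=e$. Hence $|e|\le\|e\|_\infty Q^{2n}1\to0$ a.e.

We have shown that $e=Qe=0$ a.e. The two equilibria thus have the same $m$ and the same $\kappa$ in Lemma 3.1. By part 2 of that lemma and (5),
$$v_{p_1}-v_{p_2}=\tilde v_{p_1}-\tilde v_{p_2}=Q(v_{p_1}-v_{p_2})\quad\text{a.e.}$$
Iterating gives $v_{p_1}=v_{p_2}$ a.e. ∎

## 4. Approximation and existence

The operator $Q$ need not be compact, so it is not clear that approximate solutions have strongly convergent subsequences. We obtain convergence by applying Theorem 3.3 on a larger state space. This follows the principle of Yamada and Watanabe [16] and of Gyöngy and Krylov [9] for stochastic differential equations. Adding continuation values to the state is a device from stochastic games [8].

Put $w(x)=\int_Ar(x')P(x,dx')$. Then $Pu=Qu+w$ on $S$ whenever $u=r$ on $A$.

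**Proposition 4.1.** *Let $Q_n$ be sub-Markov kernels on $S$ such that $\pi(dx)Q_n(x,dx')$ is symmetric and $Q_nG\to QG$ in $L^1(\pi)$ for every bounded Borel $G$. Let $u_n,c_n:S\to\mathbb R^2$ be uniformly bounded Borel functions with*
$$c_n-Q_nu_n-w\to0,\qquad u_n-B(r,c_n)\to0\qquad\text{in }L^1(\pi).$$
*Then (4) has a solution $u$, and $u_n\to u$ in $L^1(\pi)$.*

*Proof.* Give $S$ a Polish topology generating its Borel sets. The maps $(u_n,c_n)$ take values in a compact set $\Theta\subset\mathbb R^4$, whose points we write as $\theta=(\theta^u,\theta^c)$.

*Step 1: a weak limit.* Let $\nu_n$ be the image of $\pi$ under $x\mapsto(x,u_n(x),c_n(x))$. Let $\Gamma_n$ be the image of $\pi(dx)Q_n(x,dx')$ when this map is applied to both coordinates. All $S$-marginals are at most $\pi$, so these measures are tight. Along a subsequence, $\nu_n\to\nu$ and $\Gamma_n\to\Gamma$ weakly. The measure $\Gamma$ is symmetric, and we can write $\nu=\pi(dx)\nu_x(d\theta)$.

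For bounded continuous $F$ and $G$, the hypotheses and Lemma A.2 give
$$\int F(x,\theta)G(x')\,d\Gamma=\int F(x,\theta)\,QG(x)\,d\nu,\tag{13}$$
$$\int F(x,\theta)\,(\theta')^u\,d\Gamma=\int F(x,\theta)\big(\theta^c-w(x)\big)\,d\nu,\tag{14}$$
$$\int\big|\theta^u-B(r(x),\theta^c)\big|\,d\nu=0.\tag{15}$$
By (13), the $(x,\theta,x')$-marginal of $\Gamma$ is $\Lambda(dx,dx')\nu_x(d\theta)$. Hence there is a Markov kernel $L$ such that
$$\Gamma=\Lambda(dx,dx')\,\Gamma_{xx'}(d\theta,d\theta'),\qquad\Gamma_{xx'}(d\theta,d\theta')=\nu_x(d\theta)L_{xx'}(\theta,d\theta').$$
Both $\Gamma$ and $\Lambda$ are symmetric. By uniqueness of disintegration, $\Gamma_{x'x}$ is the image of $\Gamma_{xx'}$ under the exchange of coordinates, for $\Lambda$-a.e. $(x,x')$. Equation (14) becomes
$$\theta^c=w(x)+\iint(\theta')^u\,L_{xx'}(\theta,d\theta')\,Q(x,dx')\qquad\nu\text{-a.e.}\tag{16}$$

*Step 2: two copies.* Define a chain on $(S\times\Theta^2)\cup A$ as follows. From $(x,\theta_1,\theta_2)$, draw $x'$ from $P(x,\cdot)$. If $x'\in A$, the chain is absorbed there. Otherwise it moves to $(x',\theta_1',\theta_2')$, where the $\theta_i'$ are drawn independently from $L_{xx'}(\theta_i,\cdot)$. Let $f$ and $h$ depend only on the first coordinate.

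That coordinate is a copy of $X$, so Assumptions 2.1 and 2.3 hold. Assumption 2.2 holds for the measure $\pi(dx)\nu_x(d\theta_1)\nu_x(d\theta_2)$, because
$$\Lambda(dx,dx')\,\Gamma_{xx'}(d\theta_1,d\theta_1')\,\Gamma_{xx'}(d\theta_2,d\theta_2')$$
is symmetric.

By (15) and (16), the functions $\theta_1^u$ and $\theta_2^u$, extended by $r$ on $A$, are both solutions for this chain. Proposition 2.7 and Theorem 3.3 show that they agree a.e. They are also independent and identically distributed given $x$. Hence $\theta^u=u(x)$ $\nu$-a.e., where $u(x)=\int\theta^u\,\nu_x(d\theta)$.

*Step 3: conclusion.* Both marginals of $\Gamma$ are at most $\nu$, so $(\theta')^u=u(x')$ $\Gamma$-a.e. Now (16) reads $\theta^c=Qu+w$, and (15) shows that $u$, extended by $r$ on $A$, is a solution. By Lemma A.2, along the subsequence,
$$\int|u_n-u|\,d\pi=\int|\theta^u-u(x)|\,d\nu_n\to0.$$
The argument applies to every subsequence, and the solution is unique. So the whole sequence converges. ∎

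*Proof of Theorem 2.8.* Take an increasing sequence of finite Borel partitions generating the Borel sets of $S$. Let $\Pi_n$ be the corresponding conditional expectations under $\pi$, and put $Q_n=\Pi_nQ\Pi_n$. These kernels are symmetric with respect to $\pi$. Since $Q$ is a contraction of $L^1(\pi)$, martingale convergence gives $Q_nG\to QG$ for bounded Borel $G$.

Consider the functions that are constant on the cells of the $n$th partition and satisfy $|u|\le\|r\|_\infty$. Because $|w|\le\|r\|_\infty(1-Q1)$, the continuous map
$$u\mapsto B(\Pi_nr,\ Q_nu+\Pi_nw)$$
sends this finite-dimensional compact convex set into itself. By Brouwer's theorem it has a fixed point $u_n$. (This step is the existence theorem of [5] for the aggregated chain.)

Put $c_n=Q_nu_n+\Pi_nw$. Since $B$ is uniformly continuous on bounded sets, Proposition 4.1 applies and yields a solution. Proposition 2.7 then gives an equilibrium $\hat p$. The uniqueness claims follow from Theorem 3.3 and the identity $u_p=pr+(1-p)Pu_p$. ∎

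The proof also shows that the equilibrium reward pairs of the finite approximations converge to $u_{\hat p}$.

## 5. Equilibrium stability and an adjustment path

Let $\hat p$ be the equilibrium. The *regret* of a strategy $p$ is
$$\rho_p(x)=\max_{q\in[0,1]}K(x,q,p)-J_p(x).$$

**Theorem 5.1.**

1. *If $\int\rho_{p_n}\,d\pi\to0$, then $u_{p_n}\to u_{\hat p}$ and $J_{p_n}\to J_{\hat p}$ in $L^1(\pi)$.*
2. *If $Q1\le\delta<1$, then every strategy $p$ satisfies*
$$\int|\psi_p-\psi_{\hat p}|^3\,d\pi\le\frac C{1-\delta}\int\sqrt{\rho_p}\,d\pi,$$
*where $C$ depends only on $g$, $\|f\|_\infty$ and $\|h\|_\infty$.*

*Proof.* The continuous function $U(B(r,c))-U(qr+(1-q)c)$ of $(r,c,q)$ vanishes only when the two arguments of $U$ agree. By compactness, the hypothesis of part 1 gives $u_{p_n}-B(r,Pu_{p_n})\to0$ in $L^1(\pi)$. Now apply Proposition 4.1 with $Q_n=Q$.

For part 2, define $z,\tilde z,s,e$ as in the proof of Theorem 3.3, using $p$ and $\hat p$. Let $z^*$ be the pair of best responses to $\tilde z$. By the quadratic formula in the proof of Lemma 3.1, passing from $z$ to $z^*$ changes each of $m_1$ and $\sigma_1$ by at most $\sqrt{\rho_p}$.

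Both sides of (7) are Lipschitz in $(m_1,\sigma_1)$ on bounded sets. Since (7) holds for $z^*$, it holds for $z$ up to an error $C\sqrt{\rho_p}$. Neither (10) nor the inequality $Q(s^2)\le s(\tilde z)^2$ uses the equilibrium property. As in (12), we get
$$\int se^2\,d\pi\le\int e^2\,Qs\,d\pi+C\int\sqrt{\rho_p}\,d\pi.$$
Finally, $Qs\le\sqrt\delta\,s(z^*)\le\sqrt\delta\,s+\sqrt{\rho_p}$ and $|e|\le2s+2\sqrt{\rho_p}$. The claim follows, since $e=\sqrt\gamma(\psi_p-\psi_{\hat p})$. ∎

In the myopic adjustment process of [5], every decision maker responds to a strategy $p_0$ on the assumption that all later ones keep it. We relax this assumption gradually, in the spirit of Harsanyi's tracing procedure [10]. Suppose that in each period, with probability $1-\beta$, all later decision makers revert to $p_0$. The equilibrium equation becomes
$$u^\beta=r\ \text{ on }A,\qquad u^\beta=B\big(r,\ \beta Pu^\beta+(1-\beta)Pu_{p_0}\big)\ \text{ a.e. on }S.\tag{17}$$
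For $\beta=0$, the corresponding stopping probabilities are the myopic response to $p_0$.

**Theorem 5.2.** *For every strategy $p_0$ and every $\beta\in[0,1]$, equation (17) has an a.e. unique bounded solution. The path $\beta\mapsto u^\beta$ is continuous in $L^1(\pi)$ and ends at $u^1=u_{\hat p}$.*

*Proof.* Add an absorbing copy $x^\dagger$ of each $x\in E$, with reward pair $u_{p_0}(x)$. Redirect each transition from $S$ to the copy of its destination with probability $1-\beta$. For this chain, (4) is (17), and the restricted kernel is $\beta Q$. Since $R(x^\dagger)=J_{p_0}(x)\ge R(x)$, Assumptions 2.1–2.3 hold.

Theorem 2.8 gives existence and uniqueness, and $|u^\beta|\le\|r\|_\infty$ a.e. If $\beta_n\to\beta$, then Proposition 4.1 for this chain, with $Q_n=\beta_nQ$, gives $u^{\beta_n}\to u^\beta$. ∎

## 6. Applications

### 6.1. The variance problem

The criterion $\operatorname{Var}_x(h(X_\tau))$ corresponds to $f=h^2$ and $g(y)=-y^2$. Here $R=0$, so Assumption 2.3 holds for every bounded $h$.

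In particular, the equilibrium is unique for every finite absorbing birth–death chain whose non-absorbing states communicate. For the symmetric walk on $\{0,\dots,M\}$, absorbed at $0$ and reflected at $M$, the equilibrium
$$\big(1,0,\dots,0,\tfrac1{M+1}\big)$$
is found by an ansatz in [5, Section 6.2]. Its value is positive outside $0$, so $Pu_{\hat p}\ne r$ there. By Theorem 2.8, it is the only equilibrium, apart from the irrelevant choice at $0$. It is shown in [5] to be unstable under myopic adjustment for $M\ge3$. The path in Theorem 5.2 nevertheless reaches it from every $p_0$.

The theorem also covers a random walk in $\mathbb R^d$ with any symmetric step distribution other than the point mass at $0$, absorbed on leaving a non-empty bounded open set. Here $\pi$ is normalized Lebesgue measure, and the step distribution may be atomic or singular.

### 6.2. Counterexamples to uniqueness and existence

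We first show that neither half of Assumption 2.3 can be omitted. Let $S=\{+,-\}$ and $A=\{\partial_+,\partial_-\}$. From $\pm$, the chain moves to $\mp$ or to $\partial_\pm$, each with probability $\frac12$. This chain is reversible. By symmetry, it suffices to check the examples at the state $+$. We write $t=1-q$.

**Example 6.1 ($R$ is not subharmonic).** Let $g(y)=-y^2$, $r(\pm)=(\pm1,0)$ and $r(\partial_\pm)=(\pm6,5)$.

For $p\equiv1$ we find $K=-1-\frac12t-\frac94t^2$, which is maximal at $t=0$. For $p\equiv0$ we find $K=-1+3t-t^2$, which is maximal at $t=1$. Both strategies are equilibria, with values $-1$ and $1$.

**Example 6.2 ($g$ is not quadratic).** Let $g(y)=-|y|$, $h(\pm)=\mp1$, $h(\partial_\pm)=\pm6$ and $f=|h|$. Then $R=0$.

For $p\equiv0$ we find $K=1+5t-|3t-1|$, which is maximal at $t=1$. For $p\equiv\frac34$ we find $u_p(\pm)=(0,\frac{12}7)$ and $K=1+\frac{20}7t-|4t-1|$, which is maximal at $t=\frac14$. Both strategies are equilibria, with values $4$ and $\frac{12}7$.

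Without reversibility, both conclusions of Theorem 2.8 can fail.

**Theorem 6.3.** *Consider the variance problem with bounded $h$, under Assumption 2.1.*

1. *There is a problem with six states that has at least three equilibria with distinct value functions.*
2. *There are a problem on a standard Borel space and a probability measure $\pi$ on $S$ with $\pi Q\ll\pi$ such that no strategy satisfies (3).*

The proof of part 2 follows the idea of Levy's deterministic example [13]: the equilibrium conditions force a sign relation that has no measurable solution. The relation used here is a form of Tsirelson's equation [17].

*Proof.* In the variance problem, $u_p=v_p$ is the pair of the first two moments of $h(X_{\tau_p})$. We build chains from *blocks*. A block has two entry states and a target pair of states. Moving to the target means moving to each of its two states with probability $\frac12$.

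The *input* of a block is the average of $u_p$ over its target. The *output* is the average over its entry states. In equilibrium, Lemma 3.1 determines the output from the input.

*The $F$-block.* This block has entry states $\mathsf a_\pm$ and two further states $\mathsf b_\pm$, with $h(\mathsf a_\pm)=\mp2$ and $h(\mathsf b_\pm)=\pm6$. From $\mathsf a_\pm$ the chain moves to $\mathsf b_\pm$ with probability $\lambda=\frac{288}{595}<\frac12$. Otherwise it is absorbed at a state with $h=\pm6$. From $\mathsf b_\pm$ it moves to the target.

Take the input $(0,\mu)$ with $0\le\mu\le36$. The continuation probability at $\mathsf b_+$ is $(\mu+36)/72$. So, after continuing at $\mathsf a_+$, the target is reached with probability $\zeta=4(\mu+36)/595$. At $\mathsf a_+$ we therefore have
$$d=8-6\zeta,\qquad M=64-\zeta(60-\mu),\qquad\varsigma:=\frac M{2d}=\frac{\mu^2-24\mu+7360}{1948-12\mu}.$$
The second moment at $\mathsf a_+$ is $4+t(M-4d)$, and $M>4d$. By symmetry, the output is $(0,F(\mu))$, where
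$$F(\mu)=\min\Big\{\varsigma^2+(\varsigma-2)^2,\ \ 36-\tfrac4{595}(1296-\mu^2)\Big\}.$$
We have $\varsigma>2$ and
$$\varsigma'=\frac{2\mu-24+12\varsigma}{1948-12\mu}>0.$$
Thus $F$ is a continuous, strictly increasing map of $[0,36]$ into itself. From $\varsigma(34)=5$, $\varsigma'(34)=\frac{26}{385}$ and $\varsigma(36)=\frac{1948}{379}$ we obtain
$$F(34)=34,\qquad F'(34)=\tfrac{416}{385}>1,\qquad F(36)=36.$$
Since $F(0)>0$, there is a third fixed point in $(0,34)$.

*Proof of part 1.* Take one $F$-block whose target is its own entry pair. Each fixed point $\mu$ of $F$ gives a solution of (4), and hence an equilibrium. Its value at $\mathsf b_+$ is $(\mu+36)^2/144$, so the three value functions are distinct.

*The $G$-block.* Fix $\delta\in(0,2)$ such that $F$ is smooth with $F'>1$ on $[34-\delta,34+\delta]$. Put
$$I_-=[0,34-\delta],\qquad I_+=[34+\delta,36],\qquad I=I_-\cup I_+.$$
Then $F(I_\pm)\subset I_\pm$. Under iteration of $F$, every point above $34$ enters $I_+$, and every point below $34$ enters $I_-$.

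The second block consists only of its entry states $\mathsf n_\pm$, with $h(\mathsf n_\pm)=\pm6$. From $\mathsf n_\pm$ the chain moves to the target with probability $\epsilon$. Otherwise it is absorbed at a state with $h=\pm\ell$, where $\ell\in[5,5.9]$. For the input $(0,\mu)$, we have at $\mathsf n_+$
$$|d|=6-(1-\epsilon)\ell,\qquad M=(1-\epsilon)(6-\ell)^2+\epsilon(36+\mu).$$
As $\epsilon\to0$, we have $M/(2d^2)\to\frac12$ and $\chi:=M/(2|d|)\to(6-\ell)/2$, uniformly in $\ell$ and $\mu$. For small $\epsilon$, the output is therefore $(0,G_\ell(\mu))$, where $G_\ell=\chi^2+(6-\chi)^2$ is close to $(36+\ell^2)/2$.

Fix $0<\epsilon\le\frac1{200}$ so small that each $G_\ell$ is a strictly decreasing map of $[0,36]$ into itself and $G_5(34)<34<G_{5.9}(34)$. Choose $\ell$ slightly above the largest root of $G_\ell(34)=34$ in $[5,5.9]$. Then $G=G_\ell$ satisfies
$$G(34)>34>G(34+\delta).$$
For a large $k$, the maps $\Phi_0=F$ and $\Phi_1=F^k\circ G$ thus satisfy
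$$\Phi_0(I_\pm)\subset I_\pm,\qquad\Phi_1(I_\pm)\subset I_\mp,\qquad\Phi_1(34)\in I.\tag{18}$$
In particular, every point of $[0,36]$ is mapped into $I$ by some finite composition of $\Phi_0$ and $\Phi_1$.

*Proof of part 2.* Give $\{0,1\}^{\mathbb N_0}$ the fair coin-tossing measure, and let $\vartheta$ be the shift. Attach a row of blocks to each sequence $\omega$. The row is one $F$-block if $\omega_0=0$. It is $k$ $F$-blocks followed by one $G$-block if $\omega_0=1$. The target of each block is the entry pair of the next, and the last block leads to the first block of $\vartheta\omega$.

Each block absorbs the chain with probability at least $\frac12$, so Assumption 2.1 holds. Let $\pi$ be the normalized product of the coin-tossing measure and the counting measure on the rows. Then $\pi Q\ll\pi$.

Suppose that $p$ satisfies (3). Restrict to a set of $\omega$ of full measure, mapped into itself by $\vartheta$, on which all blocks satisfy the equilibrium condition.

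*Step 1: all outputs have first coordinate $0$.* Let $m^*\le6$ be the supremum of the absolute values of these coordinates. Note that every input is an output. For a block with input $(m,\mu)$ and $\mu$ fixed, let $\alpha(m)$ be the first moment at its entry state with index $+$. By symmetry, the first coordinate of the output is $\frac12(\alpha(m)-\alpha(-m))$.

The function $\alpha$ is continuous and piecewise rational. Denote derivatives with respect to the input mean by dots. At a state with $t=1$, the moments equal the continuation moments. At a state with $t<1$, Lemma 3.1 shows that the moments $(m_0,\mu_0)=B_y(\tilde m,\tilde\mu)$ satisfy $m_0=y+M/(2d)$ and $\mu_0=m_0^2+(m_0-y)^2$. Hence
$$\dot m_0=\frac{\dot{\tilde\mu}-2m_0\dot{\tilde m}}{2d},\qquad\dot\mu_0=(4m_0-2y)\dot m_0.\tag{19}$$
In a $G$-block, $|d|\ge(1-\epsilon)/10$. So $|\dot\alpha|\le\epsilon\max\{1,6/|d|\}\le\frac12$.

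In an $F$-block, let $\beta$ be the first moment at $\mathsf b_+$, and let $d$ refer to $\mathsf a_+$. Continuation probabilities lie in $[\frac12,1]$, so
$$m\le\beta\le3+\tfrac m2,\qquad d=8-\lambda(6-\beta)>0,\qquad\tfrac d2\le\alpha+2\le d.$$
For $|m|\le m^*$, this confines $\alpha$ to an interval of length $4+\lambda m^*$. It follows that $m^*\le\max\{2+m^*/4,\ m^*/2\}$, so $m^*<3$.

For $|m|\le3$ we have $-3\le\beta\le\frac92$, $d\ge\frac72$ and $|\alpha|\le d$. According to whether stopping occurs at neither state, only at $\mathsf a_+$, only at $\mathsf b_+$, or at both, (19) shows that $|\dot\alpha|/\lambda$ equals
$$1,\qquad\frac{|\alpha|}d,\qquad\frac{|\beta|}{6-m},\qquad\text{or}\qquad\frac{|\beta|}{6-m}\cdot\frac{|(\alpha+2)-(2\beta-4)|}d.$$
The first three quantities are at most $\frac32$. For the fourth, there are two cases.

- If $\beta\le2$, the first factor is at most $|\beta|/(6-\beta)\le\frac12$, and the second is at most $1+\frac{20}7<4$.
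- If $\beta\ge2$, then $d\ge6$. Both $\alpha+2$ and $2\beta-4$ lie in $[0,d]$, so the second factor is at most $1$.

Thus $|\dot\alpha|\le2\lambda$ in every block. This gives $m^*\le2\lambda m^*$, and therefore $m^*=0$.

*Step 2: a contradiction.* Let $(0,\mu(\omega))$ be the output of the first block of $\omega$. By Step 1,
$$\mu(\omega)=\Phi_{\omega_0}(\mu(\vartheta\omega))\quad\text{a.s.}$$
Let $W=\{\mu\notin I\}$. By (18), $W\subset\vartheta^{-1}W$ up to a null set. Since $\vartheta$ preserves the measure, $W=\vartheta^{-n}W$ up to null sets for every $n$.

Suppose that $W$ has positive measure. There are countably many compositions $\Phi_{i_0}\circ\dots\circ\Phi_{i_{n-1}}$, so one of them maps $\mu$ into $I$ on a subset $W'\subset W$ of positive measure. Prefixing $i_0,\dots,i_{n-1}$ to the elements of $W'$ shows that $\vartheta^{-n}W\setminus W$ has positive measure. This is impossible, so $\mu\in I$ a.s.

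Put $Z=\pm1$ on $\{\mu\in I_\pm\}$. By (18),
$$Z(\omega)=(-1)^{\omega_0+\dots+\omega_n}Z(\vartheta^{n+1}\omega)\quad\text{a.s.}$$
Averaging over $\omega_n$ gives $\mathbb E(Z\mid\omega_0,\dots,\omega_{n-1})=0$ for every $n$. Martingale convergence now yields $Z=0$ a.s., contradicting $|Z|=1$. ∎

## 7. Discussion and relation to the literature

Theorem 6.3(2) shows that the existence theorem of [5] does not extend to all Borel chains, even for the variance problem. The results in [11, 12] obtain existence on general state spaces from transition densities. Theorem 2.8 obtains it from reversibility, by way of uniqueness.

The exceptional null set in Definition 2.5 cannot be removed under our assumptions. The chain of Theorem 6.3(2) can be added to any reversible variance problem as a component of $\pi$-measure zero.

Example 6.2 shows that concavity of $g$ does not suffice for uniqueness. We have not determined whether some non-quadratic concave $g$, such as $-y\log y$, gives uniqueness for all reversible chains with subharmonic $R$. The proof of Proposition 4.1 uses the form of $g$ only through Theorem 3.3 and the continuity of $B$. Any such uniqueness theorem for a strictly concave $g$ would therefore also give existence.

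## Appendix A. Technical results

**Lemma A.1.** *The functions $s$, $s^2+\bar m^2$ and $s^2$ are concave on $\Omega^2$. The function $H(z,z')$ is continuous, concave in $z$ and convex in $z'$.*

*Proof.* Each $\sigma_i$ is the square root of a non-negative concave function, so $s$ is concave. Using $2\sigma_1\sigma_2=\inf_{t>0}(t\sigma_1^2+\sigma_2^2/t)$, we find
$$4(s^2+\bar m^2)=\mu_1+\mu_2+\inf_{t>0}\Big\{t\mu_1+\frac{\mu_2}t-\frac{(tm_1-m_2)^2}t\Big\}.$$
This is concave. Subtracting the convex function $\bar m^2$ shows that $s^2$ is concave.

Write $e'=e(z')$ and $\eta'=\eta(z')$. Then $H(z,z')$ is the maximum, over $|\alpha|\le s(z)$, of
$$\alpha\big(\eta'-2\bar m(z)e'\big)+\big(s(z)^2-\alpha^2\big)|e'|.$$
Continuity follows. The expression is convex in $z'$ for each admissible $\alpha$, so $H$ is convex in $z'$. It also equals
$$\alpha\eta'+|e'|\Big(s(z)^2+\bar m(z)^2-\big(\alpha+\bar m(z)\operatorname{sgn}e'\big)^2\Big),$$
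which is jointly concave in $(z,\alpha)$. The set $\{(z,\alpha):|\alpha|\le s(z)\}$ is convex, so maximizing over $\alpha$ preserves concavity. ∎

The next lemma is a standard fact about Young measures.

**Lemma A.2.** *Let $S$ be Polish and $\Theta$ compact metric. Suppose that $\nu_n\to\nu$ weakly on $S\times\Theta$ and that every $\nu_n$ has first marginal $\pi$. Then $\int F\,d\nu_n\to\int F\,d\nu$ for every bounded $F(x,\theta)$ that is Borel in $x$ and continuous in $\theta$.*

*Proof.* The map $x\mapsto F(x,\cdot)$ is bounded and Borel, with values in the separable space $C(\Theta)$. It can be approximated in $L^1(\pi;C(\Theta))$ by simple maps, and hence by bounded continuous maps. The claim holds for the latter. The approximation error is uniform over all measures with first marginal $\pi$. ∎
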